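# How Far Can Robust Matrix Completion Be Subsampled? Order-Optimal Bounds for Entries and Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Robust Matrix Completion (LRMC) saves time and memory by using only part of the data, and its authors point to $O(nr)$ observations as the limit of this saving. We determine, up to constants, how many observations any method needs. The task is to recover a $\mu$-incoherent rank-$r$ matrix of size $n\times n$ to relative error $\varepsilon$. Up to an $\alpha$ fraction of each row and column holds outliers, which have arbitrary magnitude and are fixed before sampling. We assume that $n$ is large, $\mu\ge2$, $\mu^2r\log^4n\le n$, $24\log n/n\le\alpha\le10^{-4}/(\mu r)$ and $0\le\varepsilon\le1/(100\mu r)$. Put $\Lambda=1+\log\min\{1/\varepsilon,n\}/\log\frac1{\alpha\mu r}$. The optimal number of entries is $\Theta(\mu nr(\Lambda+\log r))$ without adaptivity and $\Theta(nr\Lambda)$ with it. With unrestricted decoding, the corresponding numbers of linear measurements are $\Theta(nr(1+\alpha\mu\Lambda))$ and $\Theta(nr(1+\alpha\Lambda))$. The main tool is a general simulation theorem: for bounded signals, suitable random outliers of density $a\le1/2$ make $m$ adaptive linear measurements no more useful than an expected $m/a$ entry queries, up to an arbitrarily small error probability.

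## I. Introduction

Low-rank models are often fitted to data that are too large to process in full and are contaminated by gross errors. Robust matrix completion (RMC) addresses both difficulties. The data have the form
$$Y=X_\star+S_\star\in\mathbb R^{n\times n},$$
where $X_\star$ has rank $r$ and incoherence $\mu$, and $S_\star$ has at most $\alpha n$ nonzero entries in each row and column. The goal is to find $X_\star$ from a small part of $Y$.

Cai, Kundu, Liu and Yin [1], extending [2], proposed LRMC, an unfolded version of scaled gradient descent [3] with learned thresholds and step sizes. At sampling rate $p$, one layer costs $O(pn^2r+nr^2)$ flops. In their experiments the data are subsampled on purpose, and the largest satellite data set fits in memory only after subsampling. They note that a layer would cost $O(nr^2)$ flops at the parameter-counting rate $p=O(r/n)$. Their convergence theorem concerns $p=1$ and $\alpha\le1/(10^4\mu r^{3/2}\kappa)$, where $\kappa$ is the condition number.

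How far can such subsampling go? Exact recovery from Bernoulli samples needs $\Omega(\mu nr\log n)$ entries even without outliers [4]. A user who subsamples on purpose, however, can design the pattern, let each layer choose new entries, or replace entries by linear measurements. Without outliers, these freedoms remove the logarithm. We determine what each of them gains when outliers are present.

### A. Related work and main contributions

Under random sampling, convex and non-convex RMC methods use $n\,\mathrm{poly}(\mu r)$ entries up to logarithmic factors [5], [6]. Adaptive and leverage-based sampling have been analyzed without outliers [7], [8].

With outliers, the method of $\ell_1$ filtering [9] cleans a small submatrix and extends it by $\ell_1$ regression; see also [10]. Our one-round algorithm follows this design. The guarantee for robust CUR decomposition [11] uses on the order of $\max\{\mu r,1/\alpha\}\log n$ rows and columns. Compressive principal component pursuit [12] recovers both components, for random outliers, from $O((nr+\alpha n^2)\log^2n)$ linear measurements. Adaptive sketches have also been used to locate outlying columns [13].

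A method that recovers $S_\star$ must pay for its $\alpha n^2$ parameters. When only $X_\star$ is wanted, parameter counting gives just $\Omega(nr)$, and we know of no stronger bound for general linear measurements.

Two earlier ideas enter our lower bounds. The first is that learning many bits from noisy queries costs a logarithmic factor, as in noisy computation [14] and clustering with a faulty oracle [15]. The second is the sampling lemma [16], [17]: if each column of an $m$-row matrix is selected with probability $a$, then on average at most $m/a$ columns lie outside the span of the selection.

In the parameter range of Assumption 2 below, our contributions are as follows.

1. We find the optimal order of the number of observations, in all of $n,r,\mu,\alpha,\varepsilon$, for entries and for linear measurements, with and without adaptivity (Theorem 1).
2. We reduce adaptive linear measurements under outliers to entry queries (Theorem 2). This reduction does not use low rank.
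3. We show that no method reading $O(nr)$ entries per layer converges faster than linearly in the worst case, until its error reaches $1/n$ (Corollary 3).
4. We give a two-round algorithm for exact recovery that reads $O(nr\log n/\log\frac1{\alpha\mu r})$ entries, at any condition number. This is below the Bernoulli lower bound by a factor of order $\mu\log\frac1{\alpha\mu r}$.

### B. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. For index sequences $I,J$, possibly with repetitions, $M[I,J]$ is the corresponding submatrix and $M_I=M[I,:]$. A *line* is a row or a column. Logarithms are natural and implied constants are absolute. The symbol $o(1)$ tends to zero as $n\to\infty$, uniformly under Assumption 2. Throughout,
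$$\delta=\alpha\mu r,\qquad \bar\varepsilon=\max\{\varepsilon,1/n\},\qquad \Lambda=1+\frac{\log(1/\bar\varepsilon)}{\log(1/\delta)},$$
so that $\delta^\Lambda=\delta\bar\varepsilon$.

## II. Proposed Approach

### A. Observation models

An *entry algorithm* reads entries of $Y$. A *linear algorithm* observes real numbers $\langle A,Y\rangle$ for matrices $A$ of its choice. An algorithm is *non-adaptive* if it makes all these choices before seeing an answer. It is *adaptive* if each choice may depend on earlier answers. LRMC is a non-adaptive entry algorithm, whatever parameters it has learned.

Algorithms are randomized, know $(n,r,\mu,\alpha,\varepsilon)$, and may perform any measurable computation on real numbers. The *cost* is the largest number of observations made on any input. An algorithm achieves *$\varepsilon$-recovery* if, on every instance satisfying Assumption 1 below,
$$\|\widehat X-X_\star\|_F\le\varepsilon\|X_\star\|_F \tag{1}$$
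with probability at least $0.9$. The case $\varepsilon=0$ is exact recovery.

### B. Recovery in one or two rounds

The algorithm first cleans a small random submatrix, which we call the corner. The one-round version then extends the corner by $\ell_1$ regression. The two-round version uses the corner to select a few informative sets of $r$ columns by volume sampling [18], and lets these sets vote.

**Algorithm 1.** Let $k=\lceil12\Lambda\rceil$. For one round, set $d=\lceil24\mu r(k+\log r)\rceil$. For two rounds, set $d=kd_0$ with $d_0=\lceil24\mu r\log(1/\bar\varepsilon)\rceil$. Put $\rho=2\mu r/d$.

1. Draw independent sequences $I,J$, each consisting of $d$ independent uniform indices.
2. Let $M$ minimize $\|M\|_*+2\rho\|Y[I,J]-M\|_1$, and let $W\subseteq\mathbb R^d$ be its row space.
3. Form $\widehat C\in\mathbb R^{n\times d}$ as follows.
   - *One round.* Read $Y[:,J]$. Row $i$ of $\widehat C$ minimizes $\|Y[i,J]-w\|_1$ over $w\in W$.
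   - *Two rounds.* Split the positions $1,\dots,d$ into $k$ groups of size $d_0$. Let $O_g\in\mathbb R^{d_0\times r}$ be an orthonormal basis of the restriction of $W$ to group $g$. Independently for each $g$, draw an $r$-subset $T_g$ of the group with probability $\det(O_g[T_g,:])^2$, and read the corresponding columns of $Y[:,J]$. For row $i$, group $g$ proposes the $w\in W$ that agrees with $Y[i,J]$ on $T_g$. Row $i$ of $\widehat C$ is the proposal with a strict majority, or zero if there is none.
4. Set row $i$ of $\widehat C$ to zero if row $i$ of $\widehat CM^\dagger$ has squared norm greater than $\rho$.
5. Obtain $\widehat R\in\mathbb R^{d\times n}$ by Steps 3 and 4 with rows and columns exchanged.
6. Output $\widehat X=\widehat CM^\dagger\widehat R$. If a step is undefined, output zero.

### C. Computational complexity

The one-round version reads at most $2d$ lines, hence $O(\mu nr(\Lambda+\log r))$ entries.

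The two-round version reads the corner and then at most $2rk$ lines. Under Assumption 2 we have $d^2=O(\mu^2r^2\log^4n)=O(nr)$, so it reads $O(nr\Lambda)$ entries. If rows are stored by their $r$ coordinates in $W$, it returns $\widehat X$ in factored form after $O(nr^2\Lambda)$ flops in total, apart from the work on the $d\times d$ corner.

## III. Theoretical Results

We use the incoherence and sparsity conditions of [1].

**Assumption 1 (Instances).** The matrix $X_\star$ has rank $r$, and its compact SVD $U\Sigma V^\top$ satisfies $\|U\|_{2,\infty}^2\le\mu r/n$ and $\|V\|_{2,\infty}^2\le\mu r/n$. The matrix $S_\star$ is $\alpha$-sparse, meaning that each line has at most $\alpha n$ nonzero entries. Both matrices are fixed before the algorithm makes its random choices.

**Assumption 2 (Parameters).** The dimension $n$ exceeds an absolute constant, and
$$\mu\ge2,\qquad \mu^2r\log^4n\le n,\qquad \frac{24\log n}{n}\le\alpha\le\frac1{10^4\mu r},\qquad 0\le\varepsilon\le\frac1{100\mu r}.$$

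In particular, $\delta\le10^{-4}$ and $\bar\varepsilon\le1/(100\mu r)\le1/200$.

**Theorem 1 (Optimal number of observations).** *Under Assumptions 1 and 2, the least cost of $\varepsilon$-recovery is:*

| | Non-adaptive | Adaptive |
|---|---|---|
| Entries | $\Theta\big(\mu nr(\Lambda+\log r)\big)$ | $\Theta(nr\Lambda)$ |
| Linear measurements | $\Theta\big(nr(1+\alpha\mu\Lambda)\big)$ | $\Theta\big(nr(1+\alpha\Lambda)\big)$ |

*Two rounds attain the adaptive bounds. The upper bounds hold at every condition number. The lower bounds hold even if recovery is required only when $\kappa\le4$.*

The lower bounds in the second row rest on the following general fact.

**Theorem 2 (Simulation by entry queries).** *Let $N,m\ge1$ be integers, $a\in(0,1/2]$ and $\gamma\in(0,1)$. There is a random vector $\xi\in\mathbb R^N$ with i.i.d. coordinates and $\Pr(\xi_e\ne0)\le a$ that has the following property. For every algorithm $\mathcal A$ making at most $m$ adaptive linear measurements, there is an entry algorithm $\mathcal B$ such that, for every $x\in[-1,1]^N$:*

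1. *the outputs of $\mathcal A(x+\xi)$ and $\mathcal B(x)$ are within total variation distance $\gamma$;*
2. *$\mathcal B$ reads at most $m/a$ entries in expectation.*

*If $\mathcal A$ is non-adaptive, then so is $\mathcal B$.*

**Corollary 3 (Limit on convergence).** *Under Assumptions 1 and 2, consider an algorithm that achieves $\varepsilon$-recovery. If it reads at most $Knr$ entries in expectation on every input, then $\bar\varepsilon\ge\delta^{144K}$. If it makes at most $Knr$ linear measurements, then $\bar\varepsilon\ge\delta^{576K/\alpha}$.*

The proofs are in Section IV. The results have three consequences for the scalability of LRMC.

1. For fixed $r,\mu,\alpha$ in the stated range, exact recovery costs $\Theta(n\log n)$ in all four models. The rate $p=O(r/n)$ therefore cannot be reached by learning the sampling pattern, or even by learning adaptive linear measurements.
2. A network whose layers each read $O(nr)$ entries needs $\Omega(\Lambda)$ layers, whatever it computes between readings.
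3. Substantial savings remain possible. For exact recovery at $\alpha=10^{-4}/(\mu r)$, every non-adaptive pattern needs $\Omega(\mu nr\log n)$ entries. A second round removes the factor $\mu$. A non-adaptive linear sketch needs only $\Theta(n(r+\log n))$ measurements, which matches the parameter count once $r\ge\log n$.

**Remark.** The decoders for linear measurements are not shown to be efficient. The outliers used in the linear lower bounds can be exponentially large in a power of $n$, which Assumption 1 permits. The entry lower bounds use only outliers of magnitude at most $2\|X_\star\|_\infty$.

**Technical innovation.** For a fixed sketch, the count $m/a$ in Theorem 2 comes from the sampling lemma. An adaptive algorithm is harder to control, because one real answer might reveal the positions of many outliers. We spread the outlier magnitudes over many scales, so that a single outlier dominates each corrupted answer and hides everything smaller. Each measurement then discovers at most one new outlier, and about $1/a$ entries are found to be clean between discoveries.

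## IV. Proofs

### A. Proof of Theorem 1

We first state the guarantee for Algorithm 1 and the properties of a hard distribution. They are proved in Sections IV-E and IV-D, respectively.

**Theorem 4 (Guaranteed recovery).** *Under Assumptions 1 and 2, both versions of Algorithm 1 achieve $\varepsilon$-recovery.*

**Theorem 5 (Hard distribution).** *Under Assumption 2, there are random matrices $X_\star,F$ and a random set of labelled columns, containing each column with probability $2/\mu$, with the following properties.*

*(a) The entries of $X_\star+F$ lie in $\{0,\pm1\}$. With probability $1-o(1)$, the matrix $X_\star$ has rank $r$, is $\mu$-incoherent and has $\kappa\le4$, and $F$ is $\alpha/2$-sparse.*

*(b) If an entry algorithm run on $X_\star+F$ reads in expectation at most $nr\Lambda/144$ entries from labelled columns, then (1) holds with probability at most $1/2+o(1)$.*

*Proof of Theorem 1 and Corollary 3.*

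**Upper bounds.** The entry bounds follow from Theorem 4 and Section II-C.

Any $v$ lines contain at most $\alpha nv$ outliers. By Lemma 8, all their entries can be reconstructed almost surely from at most $2nr+\alpha nv+1$ linear measurements, taken in one round. For the one-round algorithm we have $v\le2d$, which gives
$$O(nr+\alpha\mu nr\Lambda+\delta n\log r)=O(nr(1+\alpha\mu\Lambda)).$$
For the two-round algorithm, read the $O(nr)$ corner entries directly and take $v\le2rk$. This gives $O(nr(1+\alpha\Lambda))$.

**Lower bounds.** Consider an algorithm of cost $m$ that achieves $\varepsilon$-recovery whenever $\kappa\le4$.

Suppose it reads entries. On $X_\star+F$ it succeeds with probability at least $0.9-o(1)$. Its expected number of reads from labelled columns is at most $m$, and at most $2m/\mu$ if it is non-adaptive. Theorem 5(b) therefore gives
$$m>\frac{nr\Lambda}{144}\quad\text{(adaptive)},\qquad m>\frac{\mu nr\Lambda}{288}\quad\text{(non-adaptive)}. \tag{2}$$
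This argument needs only that $m$ bounds the expected number of reads.

Suppose instead that it is linear. Take $\xi$ from Theorem 2, independent of $(X_\star,F)$, with $N=n^2$, $a=\alpha/4$ and $\gamma=0.1$. By Lemma 6(a), a given line of $\xi$ has more than $\alpha n/2$ nonzero entries with probability at most $e^{-\alpha n/12}\le n^{-2}$. Hence $S_\star=F+\xi$ is $\alpha$-sparse with probability $1-o(1)$.

The simulating algorithm $\mathcal B$ thus succeeds on $X_\star+F$ with probability at least $0.8-o(1)$. It reads at most $4m/\alpha$ entries in expectation. As above, Theorem 5(b) gives
$$m>\frac{\alpha nr\Lambda}{576}\quad\text{(adaptive)},\qquad m>\frac{\alpha\mu nr\Lambda}{1152}\quad\text{(non-adaptive)}. \tag{3}$$

Lemma 9 supplies the term $nr$ for linear algorithms. Lemma 10 supplies the term $\mu nr\log r$ for non-adaptive entry algorithms. This proves Theorem 1. Corollary 3 follows from the first inequalities in (2) and (3), since $\bar\varepsilon\ge\delta^\Lambda$. ∎

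### B. Auxiliary lemmas

We use the following standard Chernoff bounds; see [19] for the matrix case.

**Lemma 6.** *(a) Let $Z$ be binomial with mean at most $\nu$. Then $\Pr(Z\ge2\nu)\le e^{-\nu/3}$, and $\Pr(Z\ge s)\le(e\nu/s)^s$ for every real $s\ge\nu$.*

*(b) Let $G$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $B$, with $\mathbb EG=\nu I_r$. For $x\in(0,1]$,*
$$\Pr\big(\lambda_{\min}(G)\le(1-x)\nu\big)\le re^{-x^2\nu/(2B)},\qquad \Pr\big(\lambda_{\max}(G)\ge(1+x)\nu\big)\le re^{-x^2\nu/(3B)}.$$

The next lemma is a version of the deterministic guarantees in [20], [21]. We include a proof to fix the constants.

**Lemma 7.** *Let $M_0$ have compact SVD $U_0\Sigma_0V_0^\top$ with $\|U_0\|_{2,\infty}^2,\|V_0\|_{2,\infty}^2\le\rho$. Let $E$ have at most $s_0<1/(12\rho)$ nonzero entries in each line. Then $M_0$ is the unique minimizer of $\|M\|_*+2\rho\|M_0+E-M\|_1$.*

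*Proof.* Let $\Pi$ project onto the support of $E$, and define the tangent projection
$$\mathcal P\Delta=U_0U_0^\top\Delta+\Delta V_0V_0^\top-U_0U_0^\top\Delta V_0V_0^\top.$$
By [20, Proposition 2], it suffices that the ranges of $\Pi$ and $\mathcal P$ meet only in zero and that some $G$ satisfies
$$\mathcal PG=U_0V_0^\top,\quad \Pi G=2\rho\,\mathrm{sign}(E),\quad \|G-\mathcal PG\|_2<1,\quad \|G-\Pi G\|_\infty<2\rho.$$

If $\Delta=\Pi\Delta$, then $\|\Delta\|_2\le s_0\|\Delta\|_\infty$, and each of the three terms of $\mathcal P\Delta$ has entries of magnitude at most $\rho s_0\|\Delta\|_\infty$. Thus $\|\mathcal P\Delta\|_\infty\le q\|\Delta\|_\infty$ with $q=3\rho s_0<1/4$. This proves the condition on the ranges. It also shows that
$$\Delta-\Pi\mathcal P\Delta=2\rho\,\mathrm{sign}(E)-\Pi(U_0V_0^\top)$$
has a solution $\Delta=\Pi\Delta$ with $\|\Delta\|_\infty\le3\rho/(1-q)\le4\rho$.

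Take $G=U_0V_0^\top+\Delta-\mathcal P\Delta$. Both equalities hold. The two norms are at most $4\rho s_0<1$ and $\rho+4\rho q<2\rho$, respectively. ∎

The following is an instance of a known principle of analog compression [22].

**Lemma 8.** *Fix $Y=X_\star+S_\star$ with $\operatorname{rank}X_\star\le r$, and a set $\Omega$ of positions containing at most $s$ outliers, where $s$ is an integer. Almost surely, $2nr+s+1$ independent Gaussian linear measurements of the restriction $Y_\Omega$ determine $Y_\Omega$.*

*Proof.* Put $D=2nr+s$. The possible restrictions are the vectors $(LR^\top)_\Omega+E$, where $L,R\in\mathbb R^{n\times r}$ and $E$ has at most $s$ nonzero entries. They form a finite union of images of polynomial maps $\varphi$ on $\mathbb R^D$.

For an integer $j\ge1$, let $\mathcal K_j$ consist of the differences $z=\varphi(y)-Y_\Omega$ with $\|y\|_\infty\le j$ and $\|z\|_2\ge1/j$. The maps are Lipschitz on bounded sets, so $\mathcal K_j$ contains an $\eta$-net of at most $C_j\eta^{-D}$ points for each $\eta\in(0,1)$. Here and below, the constants do not depend on $\eta$.

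Let $A$ be the Gaussian measurement matrix. If $\|A\|_2\le j$ and $A$ vanishes at a point of $\mathcal K_j$, then $\|Az\|_2\le j\eta$ at some net point $z$. For each net point, this has probability at most $C_j'\eta^{D+1}$. Take a union bound, let $\eta\to0$, and then take the union over $j$. Almost surely, no other possible restriction has the same measurements. ∎

**Lemma 9.** *Under Assumption 2, every linear algorithm achieving $\varepsilon$-recovery for $\kappa\le4$ has cost greater than $nr/2$.*

*Proof.* Let the columns of $V$ be the normalized indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$. Let $Z\in\mathbb R^{n\times r}$ have independent entries uniform on $\{z:1/2\le|z|\le1\}$, so that each has variance $7/12$. Take $X_\star=ZV^\top$ and $S_\star=0$.

By Lemma 6(b), $\frac n2I_r\preceq Z^\top Z\preceq2nI_r$ with probability $1-o(1)$. In that case $X_\star$ is $2$-incoherent and has $\kappa\le2$. With $\widehat Z=\widehat XV$, inequality (1) implies
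$$\|\widehat Z-Z\|_F^2\le nr/40000. \tag{4}$$

Suppose the cost is at most $nr/2$, and first run the algorithm with a standard Gaussian $Z$. Given its random choices and answers, $Z$ is a Gaussian with identity covariance on an affine subspace of dimension at least $nr/2$. Hence
$$\mathbb E\exp\big(-10^4\|\widehat Z-Z\|_F^2\big)\le20001^{-nr/4},$$
and (4) has probability at most $(e/20001)^{nr/4}$.

The density of the original $Z$ is at most $5^{nr}$ times the Gaussian density. Under the original law, (4) therefore has probability at most $(625e/20001)^{nr/4}=o(1)$. This contradicts $\varepsilon$-recovery. ∎

### C. Proof of the simulation theorem

*Proof of Theorem 2.* Let $H=\lceil mN/\gamma\rceil$ and $w_h=H2^h$. Define
$$\xi_e=\sum_{h=1}^H\beta_{e,h}\,w_h\,g_{e,h},$$
where the coins $\beta_{e,h}$ are Bernoulli$(a/H)$, the $g_{e,h}$ are uniform on $[-1,1)$, and all are independent. Then $\Pr(\xi_e\neq0)\le a$.

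**The simulator.** Algorithm $\mathcal B$ runs $\mathcal A$ and supplies its answers. It exposes the coins of each coordinate from the highest level downward. It keeps a height $h_e$ for each coordinate, initially $H$. It also keeps a list of *pivots* $e_1,e_2,\dots$, with vectors $c^{(1)},c^{(2)},\dots$ and an answer for each vector. These satisfy $c^{(i)}_{e_i}\ne0$ and $c^{(i)}_{e_j}=0$ for $j<i$.

When $\mathcal A$ submits a measurement vector, $\mathcal B$ subtracts multiples of $c^{(1)},c^{(2)},\dots$, in this order, to obtain a vector $c$ that vanishes on all pivots. By linearity it suffices to answer $c$. While some coordinate has $c_e\ne0$ and $h_e\ge1$, the simulator does the following.

- Among these coordinates, choose one that maximizes $|c_e|w_{h_e}$, breaking ties by index. Expose $\beta_{e,h_e}$.
- If the coin is $0$, decrease $h_e$ by one. If $h_e$ becomes $0$, read $x_e$.
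- If the coin is $1$, stop. Write $(e_*,h_*)=(e,h_e)$, and append $e_*$ and $c$ to the list.

The answer to $c$ is
$$\sum_{e:\,h_e=0}c_ex_e+c_{e_*}w_{h_*}u, \tag{5}$$
where $u$ is a fresh uniform variable on $[-1,1)$. If no pivot was found, the last term is omitted.

**Number of reads.** Each exposed coin equals $1$ with conditional probability $a/H$, and at most $m$ such coins are found. The expected number of exposures is therefore at most $mH/a$. Each entry read accounts for $H$ exposures, which proves the bound $m/a$.

If $\mathcal A$ is non-adaptive, the vectors $c$, the heights and the pivots depend only on the random choices of $\mathcal A$ and on the coins. Hence $\mathcal B$ is non-adaptive.

**Coupling.** If no pivot is found, all coins on the support of $c$ are zero, so (5) equals $\langle c,x+\xi\rangle$. Otherwise, since $c$ vanishes on earlier pivots,
$$\langle c,x+\xi\rangle=\sum_{e:\,h_e=0}c_ex_e+c_{e_*}w_{h_*}(g_{e_*,h_*}+\tau),$$
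where
$$\tau=\frac1{c_{e_*}w_{h_*}}\Big(\sum_{e:\,h_e\ge1}c_ex_e+\sum_{(e,h)\text{ unexposed}}c_e\beta_{e,h}w_hg_{e,h}\Big).$$
For the analysis, define $u$ to be $g_{e_*,h_*}+\tau$ reduced modulo $2$ into $[-1,1)$.

Let the *history* consist of the random choices of $\mathcal A$, the exposed coins, and the values $u$ generated so far. We claim that, given the history, the unexposed coins and the variables $g_{e,h}$ not yet used as $g_{e_*,h_*}$ are independent with their original laws.

Exposing a coin selected by the history preserves this property. When a pivot is found, $g_{e_*,h_*}$ is uniform and independent of the history and of the other remaining variables, and these determine $\tau$. A shift modulo $2$ preserves the uniform law. Thus $u$ is also uniform and independent of them, and the claim follows by induction. In particular, the coupled run has exactly the law of $\mathcal B(x)$.

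**Bound of $\tau$.** When the loop stops at a pivot, every $e$ with $h_e\ge1$ satisfies $|c_e|w_{h_e}\le|c_{e_*}|w_{h_*}$. Moreover, $w_{h_e}\ge2H$ and $\sum_{h\le h_e}w_h\le2w_{h_e}$. By the claim,
$$\mathbb E\big[\,|\tau|\mid\text{history}\,\big]\le\frac N{2H}+\frac{2Na}H\le\frac{2N}H .$$

Given $\tau$, the reduction modulo $2$ changes $g_{e_*,h_*}+\tau$ with probability at most $|\tau|/2$. So each answer (5) differs from $\langle c,x+\xi\rangle$ with probability at most $N/H$. With probability at least $1-mN/H\ge1-\gamma$, all answers are correct, and the simulated run coincides with $\mathcal A(x+\xi)$. ∎

### D. Proof of the entry lower bounds

*Proof of Theorem 5.* Put $b=n/(\mu r)\ge\log^4n$ and $\theta=\delta/12$.

**Construction.** Independently, give each column the label $\ell$ with probability $2/(\mu r)$ for each $\ell\in\{1,\dots,r\}$, and leave it unlabelled otherwise. Let $B_\ell$ be the block of columns with label $\ell$. Let $Z\in\{\pm1\}^{n\times r}$ be uniform. Set $[X_\star]_{ij}=Z_{i\ell}$ for $j\in B_\ell$, and set the unlabelled columns to zero.

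Each row is independently *active* with probability $1/\mu$. An active row picks one block uniformly and negates each of its entries in that block independently with probability $\theta$. The resulting matrix is $X_\star+F$.

**Proof of (a).** By Lemma 6, with probability $1-o(1)$,
$$b\le|B_\ell|\le3b\ \text{ for all }\ell,\qquad \tfrac n2I_r\preceq Z^\top Z\preceq2nI_r. \tag{6}$$
On this event, the row space of $X_\star$ is spanned by the block indicators, so $\|V\|_{2,\infty}^2\le1/b=\mu r/n$. The column space is that of $Z$, so $\|U\|_{2,\infty}^2\le2r/n$. Also $\kappa\le2\sqrt3<4$.

Condition on labels satisfying (6). The number of flips in a column is binomial with mean at most $n\theta/(\mu r)=\alpha n/12$. Given its chosen block, the number in an active row is binomial with mean at most $3b\theta=\alpha n/4$. Each count exceeds $\alpha n/2$ with probability at most $e^{-\alpha n/12}\le n^{-2}$. A union bound proves (a).

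**From matrices to signs.** Let $\widehat Z_{i\ell}$ be the sign of $\sum_{j\in B_\ell}\widehat X_{ij}$, taking $+1$ if the sum is zero. A wrong sign contributes at least $|B_\ell|$ to the squared error. On (6) we have $\|X_\star\|_F^2\le3nrb$, so
$$\frac{\|\widehat X-X_\star\|_F^2}{\|X_\star\|_F^2}\ge\frac{\#\{(i,\ell):\widehat Z_{i\ell}\ne Z_{i\ell}\}}{3nr}. \tag{7}$$

**Many rows are lightly sampled.** Let
$$t=\Big\lfloor\frac{\log(1/\bar\varepsilon)}{4\log(1/\theta)}\Big\rfloor .$$
Then $\theta^t\ge\bar\varepsilon^{1/4}$. Since $\log(1/\theta)\le2\log(1/\delta)$, we also have $t+1\ge\max\{1,(\Lambda-1)/8\}\ge\Lambda/9$.

By Markov's inequality, the algorithm in (b) reads at most $nr(t+1)/8$ entries from labelled columns with probability at least $1/2$. Call a row *light* if at most $r(t+1)/2$ of these reads lie in it. On the preceding event, at most $n/4$ rows are not light.

Call a row *consistent* if, within each block, all values read from it agree. Inactive rows are consistent, and there are at least $3n/8$ of them with probability $1-o(1)$. Hence, with probability at least $1/2-o(1)$, at least $n/8$ rows are light and consistent.

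**Posterior error.** Condition on the labels, the algorithm's random choices and its answers. This determines $\widehat Z$ and which rows are light and consistent. Once the random choices are fixed, a sequence of answers only prescribes the values at certain positions. The rows therefore remain independent.

Fix a light and consistent row $i$. For $z'\in\{\pm1\}^r$, let $L(z')\le1$ be the probability that these positions of row $i$ show the observed values when $Z[i,:]=z'$. The posterior law of $Z[i,:]$ is proportional to $L$.

Choose $z$ that agrees with the observed values. The row is inactive with probability at least $1/2$, so $L(z)\ge1/2$. At least $r/2$ blocks contain at most $t$ reads from this row. Suppose $z'$ differs from $z$ only in one such block. Then $L(z')\ge\theta^t/(\mu r)$, because the row may be active, pick that block, and flip every entry read there.

Whatever the guess $\widehat Z[i,:]$, the other sign vectors thus have total likelihood at least $\min\{1/2,\theta^t/(2\mu)\}=\theta^t/(2\mu)$. The guess has likelihood at most $1$. It is therefore wrong with conditional probability at least
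$$\frac{\theta^t}{4\mu}\ge\frac{\bar\varepsilon^{1/4}}{4\mu}.$$

**Proof of (b).** Suppose that at least $n/8$ rows are light and consistent. Since $\mu\le\sqrt n$, the conditional mean of the number of wrong rows is at least $n\bar\varepsilon^{1/4}/(32\mu)\ge n^{1/4}/32$. By independence and Lemma 6, at least $n\bar\varepsilon^{1/4}/(64\mu)$ rows are wrong with conditional probability $1-o(1)$. If (6) also holds, the ratio in (7) is at least
$$\frac{\bar\varepsilon^{1/4}}{192\mu r}\ge\frac{\bar\varepsilon^{5/4}}2>\bar\varepsilon^2\ge\varepsilon^2 .$$
So (1) fails with probability at least $1/2-o(1)$. ∎

**Lemma 10.** *Under Assumption 2, every non-adaptive entry algorithm achieving $\varepsilon$-recovery for $\kappa\le4$ has cost at least $\frac14\mu nr\log r$.*

*Proof.* We may assume $r\ge2$. Suppose the cost $m$ is smaller. Use the random $X_\star$ above with $S_\star=0$, and condition on the algorithm's random choices. Put $q=2/(\mu r)\le1/2$.

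Let $\Phi_\ell$ be the fraction of rows with no read in $B_\ell$, and let $\Phi=\sum_\ell\Phi_\ell$. By convexity,
$$\mathbb E\Phi\ge r(1-q)^{m/n}\ge re^{-2qm/n}\ge1.$$
For column sets $A,A'$ and labels $\ell\ne\ell'$, the probability that $A$ misses $B_\ell$ and $A'$ misses $B_{\ell'}$ is
$$(1-q)^{|A\triangle A'|}(1-2q)^{|A\cap A'|}\le(1-q)^{|A|+|A'|}.$$
The variables $\Phi_\ell\in[0,1]$ thus have nonpositive covariances, and $\operatorname{Var}\Phi\le\mathbb E\Phi$. Cantelli's inequality gives $\Pr(\Phi\ge\frac12\mathbb E\Phi)\ge1/5$.

On this event, at least $n/2$ of the signs $Z_{i\ell}$ are never observed. Given the labels, they are uniform and independent of the output. So at least $n/5$ are guessed wrongly with probability $1-o(1)$. By (7), the squared relative error is at least $1/(15r)>\varepsilon^2$ with probability at least $1/5-o(1)$. This contradicts $\varepsilon$-recovery. ∎

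### E. Proof of guaranteed recovery

*Proof of Theorem 4.* Put $s=d/(24\mu r)=1/(12\rho)$. In both versions $s\ge k+\log r$. Also $\delta^{k/4}\le(\delta\bar\varepsilon)^3$.

**The corner.** By Lemma 6(b), except with probability $4re^{-3s}\le4e^{-36}$,
$$\frac d{2n}I_r\preceq U_I^\top U_I\preceq\frac{2d}nI_r,\qquad \frac d{2n}I_r\preceq V_J^\top V_J\preceq\frac{2d}nI_r. \tag{8}$$
For a fixed row $i$, Lemma 6(a) gives
$$\Pr\big(S_\star[i,J]\text{ has at least }s\text{ nonzero entries}\big)\le(24e\delta)^s\le\delta^{s/2}. \tag{9}$$
The same holds for columns. Since $I$ and $J$ are independent, every line of $S_\star[I,J]$ has fewer than $s$ nonzero entries, except with probability
$$2d\delta^{s/2}=48\mu rs\,\delta^{s/2}\le48\mu r\,\delta^{s/4}\le\delta^3.$$
Let $\mathcal E$ be the event that this sparsity bound and (8) both hold.

On $\mathcal E$, the matrix $X_\star[I,J]=U_I\Sigma V_J^\top$ has rank $r$. The projectors onto its row and column spaces have diagonal entries at most $(2n/d)(\mu r/n)=\rho$. Lemma 7 gives $M=X_\star[I,J]$. Hence $W$ is the column space of $V_J$, and it contains every row $X_\star[i,J]$.

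**One round.** Call row $i$ *unlucky* if the event in (9) occurs. This has probability at most $\delta^{k/4}$.

On $\mathcal E$, the projector onto $W$ has entries of magnitude at most $\rho$, so $\|w\|_\infty\le\rho\|w\|_1$ for $w\in W$. Any set of fewer than $s$ positions thus carries at most $1/12$ of $\|w\|_1$. If row $i$ is not unlucky, then
$$\|S_\star[i,J]-w\|_1\ge\|S_\star[i,J]\|_1+\tfrac56\|w\|_1\qquad(w\in W).$$
Step 3 therefore returns $X_\star[i,J]$.

**Two rounds.** Let $J_g$ be the part of $J$ in group $g$. Call the group *good* if $V_{J_g}^\top V_{J_g}\succeq\frac{d_0}{2n}I_r$, and define good groups of $I$ likewise. We have $k\le13\Lambda\le13/\bar\varepsilon$. By Lemma 6(b), all $2k$ groups are good except with probability
$$2kr\bar\varepsilon^3\le26r\bar\varepsilon^2<10^{-3}.$$

For the analysis, draw $T_g$ for each good group using an orthonormal basis $O_g$ of the column space of $V_{J_g}$. This agrees with the algorithm on $\mathcal E$ when all groups are good, and it makes the pairs $(J_g,T_g)$ independent.

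By the Cauchy–Binet formula, the sampling probabilities sum to one. The same formula shows that position $j$ is omitted with probability $\det(I_r-o_jo_j^\top)=1-\|o_j\|_2^2$, where $o_j^\top$ is row $j$ of $O_g$. In a good group, $\|o_j\|_2^2\le2\mu r/d_0$. Hence, for fixed $i$,
$$\Pr(\text{group }g\text{ is good and }T_g\text{ contains an outlier of row }i)\le\frac{2\mu r}{d_0}\cdot\alpha d_0=2\delta .$$
Call row $i$ *unlucky* if this happens for at least $k/2$ groups. This has probability at most $2^k(2\delta)^{k/2}\le\delta^{k/4}$.

A vector in $W$ is determined by its values on $T_g$, so a set $T_g$ free of outliers of row $i$ proposes $X_\star[i,J]$. If $\mathcal E$ holds and all groups are good, Step 3 is therefore correct on every row that is not unlucky.

**Assembling the estimate.** Define unlucky columns in the same way. In either version, the expected number of unlucky lines is at most $2n(\delta\bar\varepsilon)^3$. By Markov's inequality and the bounds above, the following all hold with probability at least $0.99$: the event $\mathcal E$ occurs, all groups are good in the two-round version, and at most $n\bar\varepsilon^3$ lines are unlucky. We work on this event.

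There are unique $\widehat U,\widehat V\in\mathbb R^{n\times r}$ with $\widehat C=\widehat U\Sigma V_J^\top$ and $\widehat R=U_I\Sigma\widehat V^\top$. Since $M^\dagger=(V_J^\top)^\dagger\Sigma^{-1}U_I^\dagger$,
$$\widehat CM^\dagger=\widehat UU_I^\dagger,\qquad \widehat X=\widehat U\Sigma\widehat V^\top .$$
By (8), right multiplication by $U_I^\dagger$ scales squared row norms by a factor between $n/(2d)$ and $2n/d$. Step 4 thus keeps every correct row, and afterwards $\|\widehat U\|_{2,\infty}^2\le4\mu r/n$. Each wrong row contributes at most $9\mu r/n$ to $\|\widehat U-U\|_F^2$. It follows that
$$\|\widehat U-U\|_F^2\le9\mu r\bar\varepsilon^3\le(0.3\,\bar\varepsilon)^2,$$
and the same bound holds for $\widehat V-V$. Consequently,
$$\|\widehat X-X_\star\|_F\le(0.6\,\bar\varepsilon+0.09\,\bar\varepsilon^2)\|X_\star\|_2\le\bar\varepsilon\|X_\star\|_F .$$
If $\varepsilon\ge1/n$, this is (1). If $\varepsilon<1/n$, then $n\bar\varepsilon^3<1$, so no line is unlucky and $\widehat X=X_\star$. ∎

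## V. Conclusion

Under Assumptions 1 and 2, we have determined up to constants how far the subsampling used by LRMC can be taken by any method. A second round of sampling removes the factor $\mu$, and further rounds gain only a constant. Linear measurements multiply the optimal number of entries by $\alpha$, until the parameter count $nr$ is reached. At any fixed outlier fraction in our range, with $\mu$ and $r$ fixed, neither device removes the factor $\log n$ from exact recovery. We leave open efficient decoding at the optimal sketch size, stability under dense noise, and linear lower bounds for outliers of moderate magnitude.
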